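# Discrete global descent functions with asymptotically fewest failing starting points on high-dimensional boxes

Claude

*Autonomous unpublished manuscript*

**Abstract** A discrete global descent function is an auxiliary function whose local minimizers, apart from an exceptional set, are the better local minimizers of an objective $f$. This property does not limit how many starting points are attracted to the exceptional set. We study that number in terms of the cost $q$, the number of values of $f$, besides the current minimum, that one evaluation of the auxiliary function may use.

On every integer box of sufficiently large dimension $n$, including $\{0,1\}^n$, and for $2\le q\le 2^{n^{1/9}}$, we construct a function of cost $q$ with a single exceptional point. Whenever a better minimizer exists, unit-step steepest descent reaches one from all but a fraction $(1+O(n^{-1/8}))/q$ of the starting points. No Lipschitz constant, strictness assumption or parameter depending on $f$ is needed. A worst-case lower bound shows that the leading term $1/q$ is optimal, and that every construction of cost one fails from almost all starting points for some $f$. In every dimension $n\ge2$, on boxes with two sides of at least $q$ points, we obtain a failing fraction $O(n/q)$ for arbitrary unit-step descent. The descent paths may be exponentially long.

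**Keywords** Discrete global descent function · Discrete filled function · Nonlinear integer programming · Basin of attraction · Induced path

## 1 Introduction

Our subject is the problem

$$(P)\qquad \min\{f(x):x\in\mathbb X\},$$

where $f$ is an arbitrary real function, known through its values.

**Assumption 1** $\mathbb X\subset\mathbb Z^n$ is finite and pathwise connected, and has at least two points.

The main constructions also use the following assumption.

**Assumption 2** $n\ge2$ and $\mathbb X$ is a box, that is, a product of integer intervals with at least two points each.

Filled function methods try to leave a local minimizer $x^*$ of $f$ by running a local search on an auxiliary function. They originate with Ge [6], and were carried over to integer variables by Zhu [18] and by Ng et al. [12]. Ng, Li and Zhang [11] then introduced the discrete global descent function

$$A_\mu(f(x)-f(x^*))-\rho\|x-x^*\|,\tag{1}$$

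where $A_\mu$ is a suitable function of one variable. Suppose that all local minimizers of $f$ are strict and that $\rho,\mu$ lie below thresholds depending on $f$. They proved that $x^*$ is a strict local maximizer of (1), and that outside the corner points of $\mathbb X$ the local minimizers of (1) are exactly the better local minimizers of $f$ [11, Theorem 4 and Corollary 11]. The exceptional points, however, can attract nearly every search.

**Example 1** Let $\mathbb X=\{0,1\}^n$ with $n\ge4$, and let $y$ have exactly two ones. Put $f(y)=-1$ and $f(x)=\sum_i x_i$ elsewhere. The local minimizers are $x^*=0$ and $y$, and both are strict. For admissible parameters, (1) decreases along each step away from $0$ that starts outside $\{0,y\}$ [11, Theorem 6]. Hence every descent path from a point with at least four ones ends at $(1,\dots,1)$. Only $O(n^3)$ of the $2^n$ starting points can lead to $y$.

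Later work proposed other auxiliary functions and treated constraints [10, 15, 16]; see the review [14]. Di Mauro and Scolnik [5] allowed more general local searches. On a box, the exceptional set can be reduced to one prescribed point; see Yang and Zhang [17] and Zhu and Fan [19]. To our knowledge, all these functions are evaluated at $x$ from $f(x)$ and $f(x^*)$ alone, and none comes with a bound, valid for all $f$, on the basin of its exceptional points.

We allow an evaluation to use $q$ values of $f$ besides $f(x^*)$. Let $\beta(\mathbb X,x^*,q)$ be the smallest worst-case fraction of starting points from which steepest descent on such a function can miss the better local minimizers (Definition 6). Our main result is

$$\beta(\mathbb X,x^*,q)=\frac{1+O(n^{-1/8})}{q}\qquad(1\le q\le2^{n^{1/9}}),\tag{2}$$

uniformly over all boxes of sufficiently large dimension $n$ and all $x^*$. The function attaining (2) keeps the correspondence of minimizers proved in [11]. It has one exceptional point in place of the $2^n$ corners, and needs no hypothesis on $f$. Thus no choice of formula avoids the behaviour of Example 1 when $q=1$, while $q=2$ already gives success from asymptotically half of the box.

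The construction uses a long induced path together with a large region that drains to its first point. Landscapes of this shape occur in the long path problems of Horn, Goldberg and Deb [8] and in lower bounds for local search [1, 3]. Induced paths in hypercubes, and their assembly from paths in parallel faces, belong to the snake-in-the-box literature [2, 9, 13]. Hamming codes have been used to build small dominating paths and trees [4, 7], and we use their parity checks too. The new task is to place every point in a connected cell of at most $q$ points next to the path, while the neighbourhood of the path occupies only about $1/q$ of the box and leaves almost all the rest connected.

Section 2 collects definitions and four lemmas on induced paths. Section 3 introduces the functions and proves the upper bounds, and Sect. 4 proves the lower bound. A solution algorithm and concluding remarks follow in Sects. 5 and 6.

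## 2 Preliminaries

Throughout, $q$ is a positive integer and all constants implied by $O(\cdot)$ are absolute.

### 2.1 Sets

**Definition 1** Two integer points are ADJACENT if their Euclidean distance is one. Paths, connectedness and distances refer to this adjacency, and $d_Q$ denotes the distance along paths in $Q$. Within a given ambient set, $N(x)$ consists of $x$ and its neighbours, and $N(Q)=\bigcup_{x\in Q}N(x)$. Two sets $Q,Q'$ TOUCH if $N(Q)$ meets $Q'$. A point $x\in\mathbb X$ is a CORNER POINT if there is no unit coordinate vector $e_i$ with both $x\pm e_i\in\mathbb X$.

We use the following elementary facts. A box of dimension $d$ is bipartite, has a Hamiltonian path, and satisfies $|N(x)|\le2d+1$. If $d\ge2$, it stays connected when one point is deleted.

**Definition 2** A SNAKE is a path in which only consecutive points are adjacent. If it has more than $2M$ points, its first $M$ and last $M$ points are its two TAILS, and the remaining points form its $M$-CORE. An $(s,L)$-COVER of a box is a cover by at most $s$ snakes with at least $L$ points each.

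**Definition 3** A TOUR in a box consists of distinct, pairwise nonadjacent STATIONS $w_1,\dots,w_m$ and LINKS $U_1,\dots,U_{m-1}$. Here $U_i$ is a path from $w_i$ to $w_{i+1}$ that misses $N(w_l)$ for all $l\notin\{i,i+1\}$. The tour has OVERLAP $\gamma$ if each link touches at most $\gamma$ other links.

### 2.2 Discrete optimization

A point $x$ is a local minimizer of a function if it minimizes the function over $N(x)$. Let $x^*$ be a local minimizer of $f$ and put

$$S=\{x\in\mathbb X:f(x)<f(x^*)\}.$$

Then $S\cap N(x^*)=\emptyset$. The local minimizers of $f$ that lie in $S$ are called *better*.

**Definition 4** A DESCENT PATH of $G$ is a path $v_0,\dots,v_k$ along which $G$ strictly decreases and which ends at a local minimizer of $G$. It is STEEPEST if each $v_{i+1}$ minimizes $G$ over $N(v_i)$.

**Definition 5** Fix $\mathbb X$ and $x^*$. A RULE assigns a function $G_f:\mathbb X\to\mathbb R$ to each $f$ having $x^*$ as a local minimizer. It has COST $q$ if, for each $x$, a deterministic procedure computes $G_f(x)$ from $f(x^*)$ and at most $q$ further values of $f$, which it may choose adaptively.

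For fixed parameters, (1) is a rule of cost one.

**Definition 6** Suppose $S\ne\emptyset$. A point is SAFE if every steepest descent path of $G_f$ from it ends at a better local minimizer of $f$. It is STRONGLY SAFE if every descent path from it does. For $\mathbb X\ne N(x^*)$, set

$$\beta(\mathbb X,x^*,q)=\min_{\text{rules of cost }q}\ \max_{f:\,S\ne\emptyset}\ \frac{|\{x:x\text{ is not safe}\}|}{|\mathbb X|}.$$

### 2.3 Preliminary results

The first lemma joins parallel snakes into a single one.

**Lemma 1** *Let $A$ be a box of dimension $d$ and $D\subset A$. Take a tour of overlap $\gamma$ in a box $W$, and an integer $M>(2d+1)\gamma+|D|$. Let each station $w_i$ either be labelled with a snake $L_i$ of $A$ having more than $2M$ points, or be blank, in which case put $L_i=A$. Assume that $w_m$ is labelled, and that two consecutive stations either carry the same label or include exactly one blank.*

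*Then there are points $a_i\in(L_i\cap L_{i+1})\setminus D$, $1\le i<m$, called ports, with the following property. Let $a_0$ be the first point of $L_1$, or any point of $A$ if $w_1$ is blank. Then some snake $P$ in $A\times W$ starts at $(a_0,w_1)$, contains $(M\text{-core of }L_i)\times\{w_i\}$ for each labelled station, and satisfies*

$$P\subset\bigcup_i\bigl(L_i\times\{w_i\}\bigr)\cup\bigcup_i\bigl(\{a_i\}\times U_i\bigr).\tag{3}$$

*Proof* Replace each link by a shortest path within it, so that the links are snakes. In each maximal run of labelled stations, traverse the common label alternately forwards and backwards, beginning forwards. If $w_i$ is labelled, require $a_i$ to lie in the tail where its traversal ends. If $w_{i+1}$ is labelled, require $a_i$ to lie in the tail where its traversal begins. These requirements specify one tail for each $a_i$.

Choose the ports successively, outside $D$, so that $a_i$ and $a_l$ have distance at least two whenever $U_i$ and $U_l$ touch. At most $(2d+1)\gamma+|D|<M$ points are excluded at each choice. Let $a_m$ be the last point in the traversal of $L_m$.

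Let $T_i$ be the part of $L_i$ from $a_{i-1}$ to $a_i$, or a shortest path between these points if $w_i$ is blank. Let $P$ be the concatenation of the snakes

$$T_1\times\{w_1\},\quad\{a_1\}\times U_1,\quad T_2\times\{w_2\},\quad\dots,\quad T_m\times\{w_m\}.$$

Nonconsecutive pieces do not touch. For two links this follows from the choice of ports, and in the other cases from Definition 3. For consecutive pieces, points $(a,w_i)$ and $(a_l,u)$ can be equal or adjacent only if $a=a_l$ or $u=w_i$. One of the two points is then the common end of the pieces. Hence $P$ is a snake. □

**Lemma 2** *Let $W=J\times H$ be a box of dimension $d$, where $J$ is an interval and $H$ is a box or a single point. Let $h_0,h_1,\dots$ be a Hamiltonian path of $H$. Let the elements of $\Lambda\subset J$ differ by at least three, and let $\varepsilon\in\{0,1\}$. If the set $\Lambda\times\{h_i:i\equiv\varepsilon\bmod2\}$ is nonempty, it is the set of stations of a tour of overlap $12(2d+1)$ starting at $(\min\Lambda,h_\varepsilon)$.*

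*One straight link in the $J$-direction joins each two consecutive layers $\{y\}\times H$, $y\in\Lambda$. Every other link lies in $\{y,y'\}\times H$ for some $y\in\Lambda$, where $y'=y+1$ if $y+1\in J$, and $y'=y-1$ otherwise.*

*Proof* The stations are nonadjacent because $H$ is bipartite. Visit the layers in increasing order, with $i$ alternately increasing and decreasing. Use straight links between layers, and within a layer use

$$(y,h_i),\ (y',h_i),\ (y',h_{i+1}),\ (y',h_{i+2}),\ (y,h_{i+2})$$

or its reverse. Since the gaps of $\Lambda$ are at least three, a link touches no station other than its ends.

Each point lies on at most two links. A link can be touched by another only at its first three or last three points. Indeed, between consecutive $y<\tilde y$ in $\Lambda$, only the straight link has points with first coordinate in $[y+2,\tilde y-2]$. The overlap is therefore at most $6\cdot(2d+1)\cdot2$. □

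**Lemma 3** *Suppose that a box $A_1$ has an $(s,L)$-cover, that $A_3$ is a box of dimension three, and that $1\le M\le L/2$. Then $A_1\times A_3$ is covered by the $M$-cores of at most $16s$ snakes, each with at least $2L$ points.*

*Proof* The product of two snakes is a rectangular grid, say with $b\ge2$ rows of $a\ge2$ points. Traverse all rows of one parity in alternating directions, passing through one end point of each row in between. This gives a snake, which we call a serpentine. If it has only one row, append a point of a neighbouring row. The grid thus has a $(2,a+1)$-cover. Starting with the $(1,2)$-cover of an interval and applying this twice, we obtain a $(4,4)$-cover of $A_3$.

Consequently $A_1\times A_3$ is covered by at most $4s$ grids with $a\ge L\ge2M$ and $b\ge4$. In each grid, and for each parity, take the serpentine and its left–right mirror image. Both have at least two rows, and the tails of one are disjoint from the tails of the other. Their cores therefore cover all rows of that parity. □

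For hypercubes, Wojciechowski [13] obtained a cover by at most 16 disjoint induced cycles. We need only a weaker bound, but for arbitrary side lengths.

**Lemma 4** *Every box $A$ of sufficiently large dimension $d$ has a $((\log d)^{O(1)},|A|^{1/2})$-cover.*

*Proof* Put $M=13(2d+1)^2$. Write $A=Z\times W$, where $Z$ is formed by the $e=O(\log d)$ shortest sides. We first claim that if $Z$ is covered by the $M$-cores of $s$ snakes, then $A$ has a $(6s,|A|^{1/2})$-cover.

Write $W=J\times H$. Apply Lemma 2 to each nonempty residue class $\Lambda\subset J$ modulo three and to each $\varepsilon$. For each of the $s$ snakes, apply Lemma 1 with that snake as the label of every station and with $D=\emptyset$. The resulting snakes cover $A$. Each has at least as many points as its tour has stations, and for large $d$ this number is at least

$$\max\{1,\lfloor|J|/3\rfloor\}\,\lfloor|H|/2\rfloor\ge|W|/15\ge|A|^{1-e/d}/15\ge|A|^{1/2}.$$

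This proves the claim.

By Lemma 3 and induction, each box of dimension $3k-2$ has a $(16^{k-1},2^k)$-cover. Take $k=\lceil\log_2(2M)\rceil$ and $e=3k+1$. Another application of Lemma 3 gives $s\le16^k=d^{O(1)}$. By the claim, every box of large dimension $d$ has a $(d^{O(1)},|A|^{1/2})$-cover.

Now take $k'=\lceil2\log_2(2M)\rceil$ and $e=k'+3$. By what was just proved, each box of dimension $k'$ has a $((k')^{O(1)},2M)$-cover. Lemma 3 gives $s=(\log d)^{O(1)}$, and the claim completes the proof. □

## 3 A family of exact global descent functions and its properties

**Definition 7** A function $G$ is an EXACT GLOBAL DESCENT FUNCTION of $f$ at $x^*$ with EXCEPTIONAL SET $E$ if:

(E1) $x^*$ is a strict local maximizer of $G$;

(E2) every better local minimizer of $f$ is a local minimizer of $G$;

(E3) every local minimizer of $G$ outside $E$ is a better local minimizer of $f$.

A rule is EXACT with exceptional set $E$ if this holds for every $f$.

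When $E$ consists of corner points, these conditions give the conclusions of [11] recalled in Sect. 1.

Partition $\mathbb X$ into connected sets of at most $q$ points, called *cells*, so that the cell of $x^*$ lies in $N(x^*)$. Let $\varphi:\mathbb X\to[0,\infty)$ have $x^*$ as its only global maximizer. Neither choice depends on $f$. For $x$ in a cell $Q$, define

$$G(x)=\begin{cases}f(x)-f(x^*)-q,&x\in S,\\ d_Q(x,S\cap Q)-q,&x\notin S,\ S\cap Q\ne\emptyset,\\ \varphi(x),&S\cap Q=\emptyset.\end{cases}\tag{4}$$

This rule has cost $q$. Call a cell *active* if it meets $S$. Then $G\le-1$ on active cells and $G=\varphi\ge0$ elsewhere. In particular, $G\le\varphi$ everywhere.

### 3.1 The family satisfies conditions (E1)–(E3)

**Theorem 5** *The rule (4) is exact, with the set of local minimizers of $\varphi$ as its exceptional set. Moreover, every local minimizer of $G$ with $G<0$ is a better local minimizer of $f$.*

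*Proof* The cell of $x^*$ is not active, so $G(x^*)=\varphi(x^*)>G(x)$ for $x\ne x^*$. This gives (E1). We now consider three cases.

Case (i): $x\in S$. A neighbour outside $S$ has larger values of both $f$ and $G$, while $G-f$ is constant on $S$. Hence $x$ is a local minimizer of $G$ if and only if it is one of $f$.

Case (ii): $x\notin S$ lies in an active cell $Q$. The next point on a shortest path in $Q$ from $x$ to $S\cap Q$ has a smaller value of $G$.

Case (iii): the cell of $x$ is not active. Unless $x$ is a local minimizer of $\varphi$, it has a neighbour $z$ with $G(z)\le\varphi(z)<\varphi(x)=G(x)$. □

The simplest instance adapts the prescribed-point idea of [17, 19] to general domains.

**Corollary 6** *Under Assumption 1, there is an exact rule of cost one whose exceptional set consists of one corner point of $\mathbb X$ in each component of $\mathbb X\setminus\{x^*\}$.*

*Proof* In each component choose a point $z$ maximizing $\|z-x^*\|$. If both $z\pm e_i$ were in $\mathbb X$, one of them would be farther from $x^*$ and would lie in the same component. So $z$ is a corner point. Use one-point cells, let $\varphi$ be the distance to $z$ within its component, and put $\varphi(x^*)=|\mathbb X|$. □

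### 3.2 A channel makes its funnel safe

Assumption 2 holds for the rest of this section.

**Definition 8** A $q$-CHANNEL consists of a snake $P=(p_0,\dots,p_k)$, a connected set $F$ called the FUNNEL, and a partition of $\mathbb X$ into connected cells of at most $q$ points, such that:

(C1) $F\cap P=\emptyset$ and $N(F)\cap P=\{p_0\}$;

(C2) $x^*\notin P\cup F$, and the cell of $x^*$ lies in $N(x^*)$;

(C3) every other cell meets $N(P)$.

The channel is TIGHT if every cell other than that of $x^*$ meets $P$.

Given a channel, use (4) with

$$\varphi(x)=\begin{cases}k-i,&x=p_i,\\ k+d_{F\cup\{p_0\}}(x,p_0),&x\in F,\\ 2|\mathbb X|,&x=x^*,\\ |\mathbb X|+d_{\mathbb X\setminus\{x^*\}}(x,P\cup F),&\text{otherwise.}\end{cases}\tag{5}$$

**Theorem 7** *The rule (4)–(5) is exact with exceptional set $\{p_k\}$. Whenever $S\neq\emptyset$, all points of $F$ are safe. If the channel is tight, they are strongly safe.*

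*Proof* The only local minimizer of $\varphi$ is $p_k$, so Theorem 5 gives exactness.

Consider a descent path starting in $F$. If it reaches a negative value of $G$, it ends at a better local minimizer by Theorem 5. Suppose that it does not. Then $G=\varphi$ along the path, and the path ends at $p_k$. It cannot leave $P\cup F$, since $\varphi<|\mathbb X|$ there and $\varphi>|\mathbb X|$ elsewhere. By (C1) it enters $P$ at $p_0$. Since $P$ is a snake, it then visits every $p_i$.

Some cell is active, and it is not the cell of $x^*$. In a tight channel this cell contains some $p_i$, so $G(p_i)<0$, a contradiction. In general it meets some $N(p_i)$. A steepest descent path then has a negative value at $p_i$ or at its next point, again a contradiction. □

**Remark 1** The funnel of any $q$-channel becomes strongly safe at cost $(2n+1)q$. Reset $G(p)$ to $-1/2$ at each $p\in P$ that lies in an inactive cell and has a neighbour in an active cell. Such a point has a neighbour with $G\le-1$, so it is not a local minimizer, and the proof of Theorem 5 still applies. Now $G$ is negative somewhere on $P$ whenever $S\ne\emptyset$, so the argument for tight channels applies too.

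**Example 2** Let $\mathbb X=\{0,\dots,m\}\times\{0,\dots,q\}$ with $m,q\ge2$, and let $x^*=(m,q)$. Take $P$ to be row $0$, starting at $(0,0)$. Let $F$ consist of $(0,1)$ and rows $2,\dots,q$, without $x^*$. Make $x^*$ and the points of $P$ into one-point cells, and let the rest of each column be a cell. This is a $q$-channel whose funnel omits a fraction $2/(q+1)$ of the box.

### 3.3 Funnels of asymptotically optimal size exist in high dimension

We arrange the cells in a factor $W=C\times B$ of relatively small dimension, and let the snake run mainly in the remaining coordinates. We begin with $B$.

**Lemma 8** *Let $t\ge5$ and $q\ge2$, and let $B$ be a box of dimension $2t$ with a marked point $b^*$. Then $B$ can be partitioned into connected cells of at most $q$ points, each with one distinguished point called its root, so that the set $R$ of roots has these properties:*

(a) *$|R|/|B|\le1/q+5\cdot2^{-t}$;*

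(b) *$B\setminus R$ is connected, and each root has at least three neighbours in it;*

(c) *each one-point cell is adjacent to another one-point cell;*

(d) *$b^*$ is the root of a two-point cell.*

*Proof* Write $B=B_1\times B_2$ with both factors of dimension $t$, and $b^*=(b_1^*,b_2^*)$. Cut a Hamiltonian path of $B_1$ into segments of $q$ points, the last possibly shorter. In each segment choose a point in the bipartition class of the last point of the path. Let $R_1$ be the set of chosen points. No two of them are adjacent.

Let $Y\subset B_2$ be a three-dimensional unit cube containing $b_2^*$. Split it into four disjoint edges, and let $Y_0$ be its bipartition class containing $b_2^*$. The points of $B_2$ that differ from $b_2^*$ in one of the other $t-2\ge2$ coordinates form a connected set, and every remaining point is adjacent to this set. Thus $B_2\setminus Y$ is connected, and each point of $Y$ has a neighbour in it.

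The cells are the sets $(\text{segment})\times\{b_2\}$ for $b_2\notin Y$, and $\{b_1\}\times(\text{edge})$ for $b_1\in B_1$. Put

$$R=\bigl(R_1\times(B_2\setminus Y)\bigr)\cup(B_1\times Y_0).$$

Then $|R|/|B|\le1/q+1/|B_1|+4/|B_2|$, which gives (a).

The set $B\setminus R$ is the union of the connected sets $\{b_1\}\times(B_2\setminus Y)$, $b_1\notin R_1$, and $B_1\times\{b_2\}$, $b_2\in Y\setminus Y_0$. Each set of the first kind touches each set of the second, so the union is connected. A root has at least $t$ non-root neighbours in the $B_1$-directions or three in the $Y$-directions. This proves (b).

One-point cells occur only if the last segment is a single point, and then they fill a copy of $B_2\setminus Y$. This gives (c), and (d) holds by construction. □

**Lemma 9** *For each sufficiently large integer $t$ there is an integer $k=O(t^7)$ with the following property. Let $W$ be a box of dimension $k$, let $w^*\in W$, and let $2\le q\le2^{t/2}$. Then there are disjoint sets $I_0,\dots,I_t\subset W$ of at least $t$ points each, a set $I$ containing them, a set $F_W$, and a partition of $W$ into connected cells of at most $q$ points, such that:*

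(a) *no two points of $I$ are adjacent;*

(b) *every cell meets $N(I_j)$ for every $j$;*

(c) *$F_W$ is connected and misses $N(I)$, and $|W\setminus F_W|\le(1+O(1/t))|W|/q$;*

(d) *each $w\in I$ has an exit, meaning a path from $w$ to $F_W$ that misses $N(I\setminus\{w\})$;*

(e) *$w^*$ lies outside $I$, $F_W$ and these exits, has a neighbour in $F_W$, and has its cell contained in $N(w^*)$.*

*Proof* **Construction.** Take vector spaces $V,T$ over the field with two elements, with $t^6\le|V|<2t^6$ and $t<|T|\le2t$. Fix $\omega\in V\setminus\{0\}$, and put $k=(2|V|-1)|T|+2t$. Write $W=C\times B$ and $w^*=(c^*,b^*)$, with $B$ as in Lemma 8. For each root $b$ whose cell has more than one point, choose a neighbour $b^+$ in that cell, called its *mate*.

Greedily colour the roots by at most $(4t+1)^4$ cosets of $\{0,\omega\}$ in $V$, so that distinct roots at distance at most four get different cosets. Let $u(b)$ be an element of the coset of $b$, and let $K$ be the union of the cosets used. Then

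$$K+\omega=K,\qquad\delta:=2|K|/|V|=O(t^{-2}).$$

Write $C=C_1\times C_2$. Index the coordinates of $C_1$ by $(v,j)\in(V\setminus\{0\})\times T$ and attach to them the vectors $(v,0,j)$. Index those of $C_2$ by $(v,j)\in V\times T$ and attach to them the vectors $(\omega,v,j)$. Define

$$(\sigma,\sigma',\tau):C\to V\times V\times T$$

as a constant plus the sum of the vectors attached to the coordinates whose value is odd. From any point, a step along any coordinate is possible in at least one direction, and it adds the attached vector. Put

$$C^\circ=\{c:\sigma(c)\notin K,\ \sigma'(c)\notin K\}.$$

For a uniformly random constant, each $c$ lies outside $C^\circ$ with probability at most $\delta<1/2$. By Markov's inequality, we can fix the constant so that

$$c^*\in C^\circ,\qquad|C\setminus C^\circ|\le2\delta|C|.\tag{6}$$

With $b$ ranging over the roots, and in the second set over those with a mate, define

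$$I=\{(c,b):\sigma(c)=u(b)\}\cup\{(c,b^+):\sigma(c)=u(b)+\omega,\ \sigma'(c)=u(b)\}.$$

Identify $0,\dots,t$ with distinct elements of $T$, and let $I_j$ be the part of $I$ where $\tau(c)=j$. Let $R^+$ be the set of mates, and put

$$F_W=\bigl(C^\circ\times(B\setminus R)\bigr)\cup\bigl(C\times(B\setminus N(R\cup R^+))\bigr).$$

**Proof of (a).** We first show that

$$(c,b),(c,b')\in I,\quad b\ne b'\quad\Longrightarrow\quad d_B(b,b')\ge3.\tag{7}$$

Otherwise the roots of the cells of $b$ and $b'$ are within distance four, and both their cosets contain $\sigma(c)$. These roots therefore coincide, so $b,b'$ are a root and its mate. But a root and its mate require different values of $\sigma(c)$. This proves (7).

Points of $I$ with the same $B$-coordinate have the same value of $\sigma$, whereas every step in $C$ changes $\sigma$. Together with (7), this gives (a).

**Proof of (b).** Start with the cells $\{c\}\times Q$, where $Q$ is a cell of $B$. Let $b$ be the root of $Q$.

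Case (i): $\sigma(c)\ne u(b)$. A step along the $C_1$-coordinate $(\sigma(c)+u(b),\tau(c)+j)$ leads from $(c,b)$ into $I_j$. Every root occurs in this case for some $c$, so we also get $|I_j|\ge|R|\ge|B|/q\ge t$.

Case (ii): $\sigma(c)=u(b)$ and $|Q|\ge2$. A step along the $C_2$-coordinate $(\sigma'(c)+u(b),\tau(c)+j)$ leads from $(c,b^+)$ into $I_j$.

Case (iii): $\sigma(c)=u(b)$ and $Q=\{b\}$. Choose an adjacent one-point cell $\{\tilde b\}$, and merge the cells $\{(c,b)\}$ and $\{(c,\tilde b)\}$. The latter falls under Case (i), and by (7) it is used in at most one merger. The merged cell has $2\le q$ points.

**Proof of (c).** Let $b\notin R$. A step in $C_1$ preserves $\sigma'$, and a step in $C_2$ adds $\omega$ to $\sigma$. Therefore

$$N((c,b))\text{ meets }I\cap(C\times\{b\})\ \Longrightarrow\ b=\tilde b^+\text{ for a root }\tilde b\text{ with }u(\tilde b)\in\{\sigma(c),\sigma'(c)\}.\tag{8}$$

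Also, $\sigma\in K$ on all of $I$. These two facts show that the first part of $F_W$ misses $N(I)$. The second part does so because $I\subset C\times(R\cup R^+)$.

Since $K+\omega=K$, we have $C^\circ=C_1^\circ\times C_2^\circ$. Here $C_i^\circ=\{\lambda_i\notin K\}$ for a map $\lambda_i:C_i\to V$ that changes by $v$ under a step along the coordinate $(v,j)$. Every point of $C_i$ is within distance one of $C_i^\circ$. To prove that $C_i^\circ$ is connected, it thus suffices to join any two of its points at distance at most three.

A shortest path between two such points has at most four points and uses at most three coordinates. Since $|V|>4|K|+1$, adding some $v\ne0$ takes all values of $\lambda_i$ on this path outside $K$. Since $|T|>3$, some coordinate $(v,j)$ is unused. Translating the path one step along that coordinate gives the required connection in $C_i^\circ$.

It follows that $C^\circ\times(B\setminus R)$ is connected. Each fibre $C\times\{b\}$ in the second part of $F_W$ meets it, so $F_W$ is connected. Finally, $|N(R\cup R^+)|\le2(4t+1)|R|$. By (6) and Lemma 8(a),

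$$\frac{|W\setminus F_W|}{|W|}\le\frac{|R|}{|B|}\bigl(1+4\delta(4t+1)\bigr)\le\frac{1+O(1/t)}q.$$

**Proof of (d).** Let $w=(c,b)\in I$, and let $b_0$ be the root of the cell of $b$. We claim that $b$ has a neighbour $b'\notin R$ which is either not a mate, or is the mate of a root $\tilde b\ne b_0$ with $u(\tilde b)\ne\sigma'(c)$.

If $b=b_0$, Lemma 8(b) gives two non-root neighbours other than $b_0^+$. If both are mates, their roots are distinct and within distance four. They have different values of $u$, so one of the two neighbours is suitable.

If $b=b_0^+$, take any neighbour in the connected set $B\setminus R$. If it is a mate $\tilde b^+$, then $\tilde b\ne b_0$ is within distance three of $b_0$, so $u(\tilde b)\ne u(b_0)=\sigma'(c)$. This proves the claim.

Whenever $b'=\tilde b^+$, the roots $\tilde b$ and $b_0$ have different cosets, so also $u(\tilde b)\ne\sigma(c)$. By (7) and (8), $(c,b')\notin N(I\setminus\{w\})$.

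Next take a step in $C_1$ to a point $c'$ with $\sigma(c')\notin K$. As $\sigma'(c')=\sigma'(c)$, (8) shows that $(c',b')\notin N(I)$. Finally take a step in $C_2$ to a point $c''$ with $\sigma'(c'')\notin K$. Then $\sigma(c'')=\sigma(c')+\omega\notin K$, so $(c'',b')\in F_W$. The path $w,(c,b'),(c',b'),(c'',b')$ is an exit.

**Proof of (e).** Since $c^*\in C^\circ$, we have $w^*\notin I$. The set $F_W$, and the exits apart from their first points, lie in $C\times(B\setminus R)$, whereas $b^*\in R$. By Lemma 8(d), the cell of $w^*$ consists of $w^*$ and its neighbour $(c^*,(b^*)^+)\in F_W$. □

We can now prove the main upper bound.

**Theorem 10** *There are absolute constants $n_0$ and $c_0$ with the following property. Let $\mathbb X$ be any box of dimension $n\ge n_0$, let $x^*\in\mathbb X$, and let $2\le q\le2^{n^{1/9}}$. Then there is a $q$-channel whose funnel $F$ contains a neighbour of $x^*$ and satisfies*

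$$|\mathbb X\setminus F|\le\bigl(1+c_0n^{-1/8}\bigr)\frac{|\mathbb X|}q.$$

*Consequently, there is an exact rule of cost $q$ with one exceptional point under which all points of $F$ are safe for every $f$ with $S\ne\emptyset$.*

*Proof* Put $t=\lceil n^{1/8}\rceil$, so that $q\le2^{t/2}$ for large $n$. Write $\mathbb X=A\times W$ and $x^*=(a^*,w^*)$, where $W$ is formed by the $k=O(n^{7/8})$ shortest sides, with $k$ from Lemma 9. Apply that lemma to $W$.

Let $\mu\ge2$ be the number of points on the longest side of $W$. Every side of $A$ has at least $\mu$ points, while

$$\nu:=(2n+1)|W|\le\mu^{O(n^{7/8})}.$$

Choose a connected set $D_0\subset A$ of $\nu^2+1$ points containing $a^*$. Put $D=N(D_0)$ and $M=\nu+|D|+1$, so that $M\le\mu^{O(n^{7/8})}$.

**The snake.** Apply Lemma 4 to all but three coordinates of $A$. The snakes obtained have at least $\mu^{n/3}\ge2M$ points. By Lemma 3, $A$ is covered by the $M$-cores of $(\log n)^{O(1)}\le t$ snakes. Allowing repetitions, call them $\Gamma_1,\dots,\Gamma_t$.

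For $j=1,\dots,t$ in turn, list an unused point of $I_0$ as a blank station, followed by all points of $I_j$ with the label $\Gamma_j$. Join consecutive stations by a path within the union of $F_W$ and their two exits. By Lemma 9 this is a tour, and its overlap is at most $|W|$. Lemma 1 supplies a set $\Pi\subset A\setminus D$ of ports, and $|N(\Pi)|\le\nu$.

Write $A=A'\times A''$ with both factors of dimension at least $n/3$, so that each has more than $\nu$ points. Delete from $A$ the product of the two projections of $N(\Pi)$. This removes at most $\nu^2$ points. What remains is a union of full $A'$-fibres and full $A''$-fibres, with at least one of each kind, so it is connected. It also meets $D_0$, since $|D_0|>\nu^2$. Let $A^\circ$ be its union with $D_0$. Then $A^\circ$ is connected and

$$a^*\in A^\circ,\qquad A^\circ\cap N(\Pi)=\emptyset,\qquad|A\setminus A^\circ|\le\nu^2.$$

The first station $w_1$ is blank. We may therefore choose $a_0\in A^\circ$ and take the snake $P$ of Lemma 1 with $p_0=(a_0,w_1)$.

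**The funnel and the cells.** Let $U_0$ be the exit of $w_1$, and put

$$F=(A^\circ\times F_W)\cup\bigl(\{a_0\}\times(U_0\setminus\{w_1\})\bigr).$$

This set is connected. The cells are the sets $\{a\}\times Q$, where $Q$ is a cell of $W$.

By (3), $P\subset(A\times I)\cup(\Pi\times W)$. Hence $A^\circ\times F_W$ misses $N(P)$. For $w\in U_0\setminus\{w_1\}$, a point of $P$ in $N((a_0,w))$ must have $W$-coordinate $w_1$, and so must be $p_0$. The second point of $U_0$ does give a neighbour of $p_0$. Thus (C1) holds.

Lemma 9(e) gives (C2), and shows that $F$ contains a neighbour of $x^*$.

For (C3), consider a cell $\{a\}\times Q$. The point $a$ lies in the core of some $\Gamma_j$, so $\{a\}\times I_j\subset P$. By Lemma 9(b), $Q$ meets $N(I_j)$. Hence the cell meets $N(P)$.

Finally, $\nu^2/|A|\le2^{-n/2}\le1/(tq)$ for large $n$, so

$$\frac{|\mathbb X\setminus F|}{|\mathbb X|}\le\frac{\nu^2}{|A|}+\frac{|W\setminus F_W|}{|W|}\le\frac{1+O(1/t)}q.$$

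The last assertion follows from Theorem 7. □

### 3.4 Two long sides give a tight channel in every dimension

**Theorem 11** *Let $n\ge2$ and $q\ge5400n$, and let $\mathbb X$ be a box with two sides of at least $q$ points. For every $x^*\in\mathbb X$ there is a tight $q$-channel with*

$$|\mathbb X\setminus F|\le\frac{5400\,n}{q}\,|\mathbb X|.$$

*Consequently, there is an exact rule of cost $q$ with one exceptional point under which all points of $F$ are strongly safe for every $f$ with $S\ne\emptyset$.*

*Proof* Write $\mathbb X=J_1\times J_2\times H$, where $J_i=\{0,\dots,m_i-1\}$ and $m_i\ge q$, and let $x^*=(a^*,y^*,h^*)$. The elements of $J_1$ index columns and those of $J_2$ index rows. Put $\ell=\lfloor q/(900n)\rfloor\ge6$ and $M=72n$. Choose $r\in\{3,5\}$ with $y^*\not\equiv r,r+1\pmod\ell$, and let

$$\Lambda=\{y:0\le y\le m_2-2,\ y\equiv r\bmod\ell\}.$$

Take the tour of Lemma 2 in $J_2\times H$ with $\varepsilon=0$. It has overlap $12(2n-1)$. Apply Lemma 1 with $A=J_1$, $D=\{a^*\}$ and the label $(3,\dots,m_1-4)$ at every station. We obtain a snake $P$ starting at $(3,r,h_0)$.

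The projection $P'$ of $P$ on $J_1\times J_2$ lies in columns $3,\dots,m_1-4$. It is contained in the rows $\Lambda+\{0,1\}$, together with one vertical segment between each two consecutive rows of $\Lambda$. No such segment is in column $a^*$. Hence $x^*\notin P$.

Let $\Phi$ be the union of columns $0,1,m_1-2,m_1-1$ and rows $0,1$, with $(a^*,y^*)$ removed. This frame has thickness two, so it is connected, and it misses $N(P')$. Call a row *clear* if its index is neither $y^*$ nor in $\Lambda+\{-1,0,1,2\}$. A clear row meets $N(P')$ in at most three consecutive points, and each remaining interval of the row meets $\Phi$. Let $F'$ be the union of $\Phi$ and these intervals, and put

$$F=(F'\times H)\cup\{(2,r,h_0)\}.$$

Then $F$ is connected, omits $x^*$, and satisfies (C1). At most $4m_2/\ell+5$ rows are not clear. Since $\ell\ge q/(1050n)$,

$$\frac{|\mathbb X\setminus F|}{|\mathbb X|}\le\frac4\ell+\frac5{m_2}+\frac3{m_1}\le\frac{4200n+8}q\le\frac{5400n}q.$$

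Cut $J_1$ into intervals of between $M+4$ and $2M+7$ points. Each meets the core of the label. Cut $J_2$ into intervals of between $\ell+1$ and $2\ell+1$ points. Each meets $\Lambda$. Cut $H$ into the pairs $\{h_{2i},h_{2i+1}\}$, with possibly a final single point.

Every product of three such pieces meets $P$ and has at most $148n\cdot3\ell\cdot2\le q$ points. Use these products as cells, splitting off $\{x^*\}$ as a cell of its own. The rest of its former cell is connected and still meets $P$. The channel is therefore tight, and Theorem 7 applies. □

## 4 A lower bound for all auxiliary functions

The next theorem needs neither a box nor conditions (E1)–(E3).

**Theorem 12** *Under Assumption 1, suppose that $\eta:=\sqrt{nq/|\mathbb X|}<1/6$. For every $x^*$ and every rule of cost $q$, there is an integer-valued $f$ with $S\neq\emptyset$ for which at least $(1-6\eta)|\mathbb X|/q$ points are not safe. This $f$ has exactly two local minimizers, both strict.*

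*Proof* Let $f_0(x)=d_{\mathbb X}(x,x^*)$. For $y\notin N(x^*)$, let $f_y$ agree with $f_0$ except that $f_y(y)=-1$. The local minimizers of $f_y$ are $x^*$ and $y$, both are strict, and $S=\{y\}$. Write $G_0$ and $G_y$ for the functions that the rule assigns to $f_0$ and $f_y$. Say that $z$ *reads* $y$ if the computation of $G_0(z)$ asks for $f_0(y)$. If $z$ does not read $y$, then $G_y(z)=G_0(z)$.

Order $\mathbb X$ by nondecreasing values of

$$l(x)=\min_{z\in N(x)}G_0(z),$$

and let $Z$ consist of the first $\lfloor(1-3\eta)|\mathbb X|/q\rfloor$ points. Let $Y$ be the set of points outside $N(x^*)$ that no point of $Z$ reads. Since $2n+1\le3\eta^2|\mathbb X|$,

$$|Y|\ge(3\eta-3\eta^2)|\mathbb X|\ge\tfrac52\eta|\mathbb X|.$$

For each $x\in Z$, fix a steepest descent path $x=v_0,v_1,\dots,v_m$ of $G_0$. If $i\ge2$ and $z\in N(v_i)$, then

$$l(z)\le G_0(v_i)<G_0(v_1)=l(x).$$

Hence $z\in Z$, and $z$ reads no point of $Y$.

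Let $Y_x$ consist of $v_m$ and all points read from $N(v_0)\cup N(v_1)$, omitting $N(v_1)$ if $m=0$. Then

$$|Y_x|\le4nq+1\le5\eta^2|\mathbb X|\le2\eta|Y|.$$

For $y\in Y\setminus Y_x$, the functions $G_y$ and $G_0$ agree on every $N(v_i)$. The same path is then a steepest descent path of $G_y$, and it ends at $v_m\ne y$. So $x$ is not safe for $f_y$.

By averaging over $Y$, some $f_y$ has at least $(1-2\eta)|Z|$ points that are not safe. Since $q/|\mathbb X|\le\eta$, we have $|Z|\ge(1-4\eta)|\mathbb X|/q$, and the theorem follows. □

The paths in this proof may be selected by any fixed tie-breaking convention, so the bound does not rely on unfavourable ties.

**Corollary 13**

(a) *Formula (2) holds uniformly over all boxes of sufficiently large dimension $n$, all $x^*$, and $1\le q\le2^{n^{1/9}}$.*

(b) *Under the hypotheses of Theorem 11, $0.9/q\le\beta(\mathbb X,x^*,q)\le5400n/q$.*

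(c) *Under Assumption 1, if $36nq<|\mathbb X|$, no exact rule of cost $q$ has an empty exceptional set.*

*Proof* In (a) we have $|\mathbb X|\ge2^n$, so $\eta$ is exponentially small. The upper bound is Theorem 10 for $q\ge2$ and is trivial for $q=1$. In (b) we have $|\mathbb X|\ge q^2$, so $\eta^2\le1/5400$, and Theorems 11 and 12 apply. In (c), an empty exceptional set would make every point safe, contrary to Theorem 12. □

For instance, take the box $\{-5,\dots,5\}^{100}$ used in the experiments of [11]. For every rule of cost one, including (1) with any fixed parameters, there is an objective for which the fraction of safe points is below $10^{-50}$.

## 5 Solution algorithm

Suppose that $\mathbb X$ and $q$ satisfy the hypotheses of Theorem 10 or Theorem 11.

**Algorithm 1**

0. Find a local minimizer $x^*$ of $f$.
1. Form the channel at $x^*$ and the function $G$ given by (4)–(5).
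2. Follow a steepest descent path of $G$ from any point of $F$, and let $x'$ be its end.
3. If $f(x')<f(x^*)$, set $x^*:=x'$ and return to Step 1. Otherwise stop.

By Theorem 7, $x'$ is a better local minimizer whenever $x^*$ is not global. Since $\mathbb X$ is finite, the algorithm stops at a global minimizer.

In the setting of Theorem 10, a point of $F$ need not be known in Step 2. It suffices to try all neighbours of $x^*$, which are the starting points suggested in [11]. Alternatively, when $x^*$ is not global, $m$ independent uniform starting points all fail with probability at most $((1+c_0n^{-1/8})/q)^m$.

A constrained problem can be treated by enclosing its feasible set in a suitable box and setting $f=+\infty$ at infeasible points. Formula (4) and the proofs of Theorems 5 and 7 are unchanged, even if the feasible set is disconnected. The paths and the fractions of starting points then refer to the enclosing box.

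## 6 Concluding remarks

The correspondence of minimizers in [11] can be combined with a guarantee on where descent ends. On high-dimensional boxes and for $q\le2^{n^{1/9}}$, one exceptional point is necessary and sufficient, and the optimal worst-case fraction of failing starting points for steepest descent is asymptotic to $1/q$.

These results do not bound running time. The cost counts values of $f$ per evaluation, not the work of constructing $\varphi$, and the threshold $n_0$ given by the proof is very large. Long searches cannot be avoided for arbitrary objectives: the functions $f_y$ of Sect. 4 show that certifying global optimality requires reading every value outside $N(x^*)$.

For arbitrary descent in place of steepest descent, Remark 1 and Theorem 11 come within a factor $O(n)$ of the lower bound in their respective ranges. We have not determined the sharp order in $n$ for that problem.
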